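# Total Flow Change over All Cost Scales in Graphs with Unit Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum cost circulations in a graph with $n$ vertices and $m$ arcs of unit capacity. An $\epsilon$-optimal circulation costs at most $m\epsilon$ more than the optimum, and analyses of cost scaling allow for this worst case in every scale. We ask in how many scales of a single instance it can occur.

We show that, for arbitrary real costs, the largest gap of an $\epsilon$-optimal circulation, divided by $\epsilon$ and summed over all powers of two $\epsilon$, is $O(m^{3/2}\log^2 n)$. The same bound follows for the total number of arc flow changes made by minimum-mean cycle canceling, and for the changes between consecutive scales of a lazy variant of cost scaling. These bounds are tight up to logarithmic factors. The sum is $O(nm^{3/4}\log n)$ for simple graphs and $O(n\sqrt m\log^2 n)$ for simple graphs with unit vertex capacities, and both bounds on the sum are again tight up to logarithmic factors. For integer capacities that add up to $M$, the sum is $O(M\sqrt m\log^3 n)$.

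**Keywords and phrases** minimum cost flow, unit capacity, cost scaling, cycle canceling, strongly polynomial bounds

## 1 Introduction

An instance of the *minimum cost flow (MCF)* problem is a directed graph with $n$ vertices and $m$ arcs, each arc having a capacity and a cost. We seek a circulation of least cost. When the costs are integers, $C$ denotes the largest absolute value of a cost. The case of unit capacities *(UMCF)* includes weighted bipartite matching, the assignment problem, and flows with unit vertex capacities.

A circulation is $\epsilon$-optimal if no residual cycle has mean cost below $-\epsilon$. The cost scaling method of Goldberg and Tarjan [10] halves $\epsilon$ in each of $O(\log(nC))$ scales, and minimum-mean cycle canceling is analyzed through the same scales [9]. Gabow and Tarjan [7] gave faster scaling algorithms for UMCF. Goldberg, Kaplan, Hed and Tarjan [8] unified such algorithms in a pseudoflow framework and a cycle canceling framework, each taking $O(m^{3/2})$ time per scale. These time bounds multiply the worst case of one scale by the number of scales.

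The quantity that governs how much flow is worth moving in a scale is the gap to the optimum. Let $\gamma(\epsilon)$ be the largest amount by which the cost of an $\epsilon$-optimal circulation exceeds the optimum. Starting from such a circulation, one can make at most $\gamma(\epsilon)/\epsilon$ arc flow changes that gain $\epsilon$ each. We call

$$\Phi=\sum_{j\in\mathbb Z}\gamma(2^j)/2^j$$

the *total gap* of the instance. For UMCF each term is at most $m$, which leads to $\Phi=O(m\log(nC))$. The arc fixing technique of Tardos [18] leads to $\Phi=O(nm\log n)$ for all real costs (see Section 4). We know of no better bound. Radzik and Goldberg [17] gave tight bounds on the number of minimum-mean cycle cancellations with general capacities, but they count cycles rather than flow changes.

In this paper we show that the scales cannot all be hard. Together they amount to about $\sqrt m$ worst-case scales, whatever the costs are.

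Section 3 proves the underlying fact, which does not involve costs. Delete the arcs one at a time, and call a deletion long if some current circulation needs at least $L$ changes to avoid the deleted arc. Then only $O((m\log n/L)^2)$ deletions are long. Up to the logarithm, this is the square of the bound of Even and Tarjan [6] on the number of long augmenting paths in a maximum flow computation. Section 4 applies this fact to cost scales. Section 5 treats special cases and general capacities, and Section 6 gives lower bounds.

We obtain the following results:

- A bound of $\Phi=O(m^{3/2}\log^2n)$ for UMCF with real costs. Minimum-mean cycle canceling makes $O(\Phi)$ arc flow changes, and on some instances it makes $\Omega(m^{3/2})$.
- Bounds of $\Phi=O(nm^{3/4}\log n)$ for simple graphs, $\Phi=O(n\sqrt m\log^2n)$ for simple graphs with unit vertex capacities, and $\Phi=O((m+r\sqrt m)\log^2n)$ for bipartite matching networks whose smaller side has $r$ vertices. For $n\le m\le n^2$, this determines the worst-case total gap of the first two classes up to logarithmic factors. It is $\min(m^{3/2},nm^{3/4})$ and $n\sqrt m$, respectively.
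- A lazy variant of either framework of [8], for integer costs, that has the same time bound and makes $O(\Phi)$ changes in total between the ends of consecutive scales. Every deterministic scaling algorithm that reads the costs one bit per scale can be forced to make $\Omega(n\sqrt m)$ such changes, for $n\le m\le n^2$.
- Instances with $\gamma(\epsilon)\ge m^{1-o(1)}\epsilon$ in $\Omega(\sqrt m)$ consecutive scales. So the bound $O(m\log(nC))$ is nearly tight until the costs have about $\sqrt m$ bits, which is where ours takes over.
- A bound of $\Phi=O(M\sqrt m\log^3n)$ for MCF with integer capacities of sum $M$.

These are bounds on gaps and on flow changes. They do not improve the running time of MCF, which is almost linear for polynomially bounded integer data [5].

The proof combines ball growing [14] with matrices of generic walk sums, whose ranks equal cut values [15, 12]. Kratsch and Wahlström [13] and He, Li and Wahlström [11] used linear representations of cuts to cover the terminal cuts of a fixed graph. We instead follow the dimension of the set of all such matrices while the graph shrinks. Postnikov [16] studied a dimension of this kind for planar networks.

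A count of the form $(n/L)^2$ also occurs for shortcuts in directed graphs [2], but that argument needs distances to be monotone, and residual distances are not. Bernstein, Holm and Rotenberg [3] overcame a similar obstacle for matchings under vertex arrivals by using a potential that depends only on the graph, and we follow that strategy. Finally, a well-chosen *fractional* point can follow the deletions with movement $O(m^{3/2})$ by Euclidean projection, as in nested convex body chasing [4]. We need a bound that holds for arbitrary integral circulations.

## 2 Definitions and Notation

Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices, $m\ge 1$ arcs and no loops. Parallel arcs are allowed, and $G$ is *simple* if it has none. Each arc has a real cost $c(e)$. Capacities are one unless stated otherwise. Logarithms are to base two.

All circulations are integral. With unit capacities we identify a circulation with a set of arcs that enters each vertex as often as it leaves it. Its cost is $c(f)=\sum_{e\in f}c(e)$, and its *gap* is $c(f)$ minus the optimal cost. The *distance* between two circulations is $\|f-f'\|=\sum_e|f(e)-f'(e)|$. The *travel* of a sequence of circulations is the sum of the distances between consecutive members.

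The *residual graph* $G_f$ is obtained by reversing the arcs of $f$ and negating their costs. Given potentials $p:V\to\mathbb R$, the *reduced cost* of an arc $(v,y)$ is $c(v,y)-p(v)+p(y)$. A circulation $f$ is *$\epsilon$-optimal* if for some potentials every arc of $G_f$ has reduced cost at least $-\epsilon$. Equivalently, every cycle of $G_f$ has mean cost at least $-\epsilon$ [9]. Optimal circulations are $0$-optimal, and with integer costs an $\epsilon$-optimal circulation is optimal if $\epsilon<1/n$. Since $f'-f$ decomposes into cycles of $G_f$, for every $\epsilon$-optimal $f$ and every circulation $f'$ we have

$$c(f)-c(f')\le\epsilon\,\|f-f'\|.\tag{1}$$

For a directed graph $D$ and a vertex set $S$, let $g_D(S)$ be the total capacity of the arcs leaving $S$. This function is submodular. A circulation leaves $S$ as often as it enters $S$, so *a graph and all its residual graphs have the same function $g$*. They also have the same in-degrees and out-degrees.

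We say that $D$ is *derived* from $G$ if it arises by deleting some arcs, passing to the residual graph of a circulation, deleting some vertices, and possibly reversing all arcs.

## 3 Arc Deletion Framework

Costs play no role in this section. Fix an order $e_1,\dots,e_m$ of the arcs and let $G_i=G-\{e_1,\dots,e_i\}$. The *repair length* $\ell_i$ is the maximum, over the circulations $f$ of $G_{i-1}$, of the distance from $f$ to the nearest circulation of $G_i$.

If $f$ contains $e_i=(a,z)$, its residual graph has a path from $a$ to $z$. We can avoid $e_i$ by pushing one unit along a shortest such path and then along the reversal of $e_i$. Hence $\ell_i\le n$. Let $T(L)$ be the number of indices $i$ with $\ell_i\ge L$, so that $\sum_i\ell_i=\sum_{L=1}^nT(L)$.

To bound $T(L)$ we choose vertex weights $w:V\to\mathbb R_{\ge0}$, with total $W=w(V)$, and use two notions.

- A set $S$ is *stable* in $D$ if $g_D(S)\le g_D(Y)+w(S\triangle Y)$ for all $Y\subseteq V$.
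- The weights have *reach* $R$ if the following holds for every graph $D$ derived from $G$ and every vertex $v$ of $D$. There is a set $X\ni v$, all of whose vertices are within distance $R$ from $v$ in $D$, such that $g_D(X)\le w(X)$.

Lemmas 1 and 2 carry the analysis. Lemma 1 turns a long repair, which depends on a circulation, into a stable set, which depends only on the graph. Lemma 2 limits how much can be deleted from the boundaries of stable sets.

▶ **Lemma 1.** *If $w$ has reach $R$ and $\ell_i\ge2R+2$, then $e_i$ leaves a set that is stable in $G_{i-1}$.*

**Proof.** Let $e_i=(a,z)$, let $f$ attain $\ell_i$, and let $D=(G_{i-1})_f$. The distance from $a$ to $z$ in $D$ exceeds $2R$. Write $g=g_D=g_{G_{i-1}}$.

Among the sets of vertices within distance $R$ from $a$, let $A$ be an inclusion-wise maximal minimizer of $g(A)-w(A)$. We claim that $a\in A$. Otherwise, apply the definition of reach to $D-A$ and $a$. It gives a set $X\ni a$, disjoint from $A$ and within distance $R$ from $a$, with

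$$g(A\cup X)\le g(A)+g_{D-A}(X)\le g(A)+w(X).$$

Then $A\cup X$ is a larger minimizer, a contradiction.

For any $Y\subseteq V$, the choice of $A$ gives $g(A)-g(A\cap Y)\le w(A\setminus Y)$. By submodularity,

$$g(Y\cup A)\le g(Y)+w(A\setminus Y).$$

Apply the same argument to $z$ in the reversal of $D$ and take complements. We get a set $Z\ni z$, each vertex of which has distance at most $R$ to $z$, such that for all $Y$

$$g(Y\setminus Z)\le g(Y)+w(Z\cap Y).$$

The sets $A$ and $Z$ are disjoint. Let $S$ minimize $g$ subject to $A\subseteq S\subseteq V\setminus Z$. Then $e_i$ leaves $S$, and for all $Y$

$$g(S)\le g((Y\cup A)\setminus Z)\le g(Y)+w(A\setminus Y)+w(Z\cap Y)\le g(Y)+w(S\triangle Y).\qquad◀$$

We state the next lemma with capacities for use in Section 5.3, and prove it in Section 3.1.

▶ **Lemma 2.** *Fix vertex weights of total $W$ in a directed graph with nonnegative integer capacities. Suppose the capacities are lowered in steps, where step $j$ lowers the capacity of one arc by an integer $\delta_j\ge1$. Call a step* critical *if, just before it, that arc leaves a stable set. Then the sum of $\delta_j^2$ over the critical steps is at most $W^2$.*

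Together, Lemmas 1 and 2 show that

$$T(L)\le W^2\quad\text{if some weights of total $W$ have reach $R$ with } 2R+2\le L.\tag{2}$$

It remains to find light weights of short reach.

▶ **Lemma 3.** *For every order of the arcs, $T(L)\le(18m\log(3n)/L)^2$ and $\sum_i\ell_i=O(m^{3/2}\log n)$.*

**Proof.** Let $q=6\log(3n)/L$. If $q>1$, the claimed bound on $T(L)$ exceeds $m$. So assume $q\le1$, which implies $1+q\ge2^q$ and $L\ge 6$. Let $w(y)=q(\deg(y)+m/n)$, where $\deg(y)$ counts all arcs of $G$ at $y$. Then $W=3qm$.

We show that $w$ has reach $R=\lceil L/6\rceil$. In a derived graph $D$, let $X_j$ be the set of vertices within distance $j$ from $v$. Every arc leaving $X_j$ enters $X_{j+1}\setminus X_j$. So $g_D(X_j)>w(X_j)$ implies $w(X_{j+1})>(1+q)w(X_j)$. If this held for all $j<R$, we would have $w(X_R)>2^{qR}qm/n\ge3qm$, which is impossible.

Since $2R+2\le L$, the first claim follows from (2). For the second we use

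$$\sum_{L\ge1}\min(m,b^2/L^2)\le\int_0^\infty\min(m,b^2/x^2)\,dx=2b\sqrt m\tag{3}$$

with $b=18m\log(3n)$. ◀

### 3.1 Counting Critical Steps

We associate with the graph a family of square matrices and show that each critical step lowers the dimension of the family.

**Proof of Lemma 2.** Let $u_j$ and $g_j$ be the capacities and the cut function after step $j$. Fix an integer $k\ge1$, and let $\omega(y)=\lceil kw(y)\rceil$.

*The auxiliary graph.* To distinguish it from the given graph, we speak of nodes and links.

- Each vertex $y$ has $\omega(y)$ *sources* and $\omega(y)$ *sinks*.
- Each arc $e$ has $ku_0(e)$ numbered *entries* and as many numbered *exits*. An *inner link* goes from each of its entries to each of its exits.
- At each vertex $y$, a link goes from every source of $y$ and every exit of an arc entering $y$ to every sink of $y$ and every entry of an arc leaving $y$.

After step $j$, the first $ku_j(e)$ entries and exits of $e$ are *live*. Let $\Theta_j$ be the vector space of real link weightings that vanish on every inner link with an end that is not live. Then $\Theta_j\subseteq\Theta_{j-1}$.

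Call a weighting $x$ *small* if every weight has absolute value less than the reciprocal of the number of nodes. Let $A(x)$ be the weighted adjacency matrix. For small $x$, the matrix $K(x)=(I-A(x))^{-1}=\sum_{i\ge0}A(x)^i$ gives the total weight of the walks between any two nodes, and its elements are rational functions of $x$. Let $H(x)$ be the submatrix whose rows are the sources and whose columns are the sinks. Define

$$d_j=\max\{\dim dH_x(\Theta_j)\;:\;x\in\Theta_j\text{ small}\},$$

where $dH_x$ is the derivative of $H$ at $x$. Clearly $\omega(V)^2\ge d_0\ge d_1\ge\dots\ge0$. We show that a critical step $j$ satisfies

$$d_{j-1}\ge d_j+(k\delta_j)^2.\tag{4}$$

This bounds the sum in the lemma by $\omega(V)^2/k^2\le(W+n/k)^2$, and we finish by letting $k\to\infty$.

Let step $j$ lower the capacity of $e$, where $e$ leaves a set $S$ that is stable before the step. Put $h=k\delta_j$ and $\rho=kg_j(S)$, so that $kg_{j-1}(S)=\rho+h$. In this step $h$ entries and $h$ exits of $e$ *die*. We consider three submatrices of $K(x)$:

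- $N(x)$, from the sources in $S$ to the sinks outside $S$;
- $P(x)$, from the sources in $S$ to the dying entries;
- $Q(x)$, from the dying exits to the sinks outside $S$.

*An upper bound on the rank.* Let $x\in\Theta_j$ be small. A walk of nonzero weight counted by $N(x)$ visits one of the $\rho$ live entries of the arcs leaving $S$. Splitting each walk at its first such visit gives a factorization

$$N(x)=F(x)F'(x),$$

where $F$ has $\rho$ columns and $F'$ has $\rho$ rows. Both factors are matrices of walk sums and are differentiable in $x$. In particular $\operatorname{rank}N(x)\le\rho$.

*Lower bounds on the ranks.* Give the arcs of the original graph the capacities $ku_{j-1}$. Let each $y\in S$ supply up to $\omega(y)$ units and each $y\notin S$ absorb up to $\omega(y)$ units. The cut with source side $Y$ has capacity $kg_{j-1}(Y)+\omega(S\triangle Y)$. By stability, $S$ is a minimum cut.

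An integral maximum flow therefore contains $\rho+h$ unit paths. Each leaves $S$ exactly once, and together they saturate the arcs leaving $S$. Lift them to node-disjoint source-to-sink paths in the auxiliary graph, crossing each arc from an entry to the exit with the same number, both live before step $j$. Exactly $h$ of the paths use dying nodes.

Give a small positive weight to every link of these paths, except for the $h$ inner links between dying nodes, and give weight zero to all other links. This weighting lies in $\Theta_j$. Under it $N$ has exactly $\rho$ nonzero elements, in distinct rows and columns. The $h$ broken paths give $P$ one nonzero element per column, in $h$ further rows. They give $Q$ one nonzero element per row, in $h$ further columns. Hence

$$\operatorname{rank}N\ge\rho,\qquad\operatorname{rank}\begin{pmatrix}N&P\end{pmatrix}\ge\rho+h,\qquad\operatorname{rank}\begin{pmatrix}N\\Q\end{pmatrix}\ge\rho+h.$$

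Each of these inequalities, and also the inequality $\dim dH_x(\Theta_j)\ge d_j$, holds wherever a certain minor is nonzero. Each of these minors is a rational function on $\Theta_j$ that is not identically zero. So we can fix a small $x\in\Theta_j$ at which all four inequalities hold.

*The drop in dimension.* At this $x$ we have $\operatorname{rank}N=\rho$. The columns of $P$ are independent modulo the column space of $N$, and the rows of $Q$ are independent modulo its row space. So there are matrices $\alpha$ and $\beta$ with

$$\alpha N=0,\qquad\alpha P=I_h,\qquad N\beta=0,\qquad Q\beta=I_h.$$

Both $F$ and $F'$ have rank $\rho$, so also $\alpha F=0$ and $F'\beta=0$. Consider the map $\psi(\xi)=\alpha\,dN_x(\xi)\,\beta$. Since $N$ is a submatrix of $H$, the value $\psi(\xi)$ is a linear function of $dH_x(\xi)$.

For a direction $\xi\in\Theta_j$ we have $dN_x(\xi)=dF_x(\xi)F'+F\,dF'_x(\xi)$, and hence $\psi(\xi)=0$.

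Now let $\xi$ place an arbitrary $h\times h$ matrix $B$ on the links from the dying entries to the dying exits, and zero elsewhere. Then $\xi\in\Theta_{j-1}$. From $dK_x(\xi)=KA(\xi)K$ we get $dN_x(\xi)=PBQ$, and hence $\psi(\xi)=B$.

Thus $dH_x(\Theta_{j-1})$ maps linearly onto a space of dimension $h^2$, and the kernel contains $dH_x(\Theta_j)$, which has dimension $d_j$. Since $x\in\Theta_{j-1}$, this proves (4). ◀

## 4 Summing over Cost Scales

We now show that $\Phi=O(m^{3/2}\log^2n)$. Let $f^*$ be an optimal circulation, and let $G^*$ be its residual graph with nonnegative reduced costs. We delete the arcs of $G^*$ from the most expensive to the cheapest. As in arc fixing [18, 9], each deletion matters in only $O(\log n)$ scales.

▶ **Lemma 4.** *Let $\ell_i$ be the repair lengths of $G^*$ for an order of nonincreasing reduced cost. Then $\Phi\le2m+\lceil\log n\rceil\sum_i\ell_i$.*

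**Proof.** The map $f\mapsto f-f^*$ is a bijection from the circulations of $G$ to those of $G^*$. It preserves distances, gaps and $\epsilon$-optimality. So we may assume that $G=G^*$, that $c\ge0$, and that the gap of $f$ is $c(f)$.

Let $f$ be $\epsilon$-optimal. Every arc of $f$ lies on a simple cycle of $f$, whose reversal is residual. That cycle costs at most $n\epsilon$, so $f$ has no arc of cost above $n\epsilon$. Delete the arcs with costs in $(\epsilon,n\epsilon]$ in order, and move to a nearest remaining circulation after each deletion. We reach a circulation $f'$ that uses only arcs of cost at most $\epsilon$. By (1), $c(f)\le c(f')+\epsilon\|f-f'\|$, so

$$\frac{\gamma(\epsilon)}{\epsilon}\le\sum_{e:\,c(e)\le\epsilon}\frac{c(e)}{\epsilon}+\sum_{i:\,\epsilon<c(e_i)\le n\epsilon}\ell_i.$$

Sum over all powers of two $\epsilon$. Each arc contributes at most $2$ to the first sums in total, and it occurs in at most $\lceil\log n\rceil$ of the second sums. ◀

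The trivial estimate $\ell_i\le n$ gives $\Phi=O(nm\log n)$. Lemma 3 gives the following.

▶ **Theorem 5.** *Every UMCF instance with real costs has $\Phi=O(m^{3/2}\log^2n)$.*

### 4.1 Cycle Canceling

Let $\epsilon(f)$ be the least $\epsilon\ge0$ for which $f$ is $\epsilon$-optimal. For a nonoptimal $f$, the minimum mean cost of a residual cycle is $-\epsilon(f)$.

▶ **Lemma 6.** *Let $0<\theta\le1$. Suppose an algorithm starts at any circulation and, while the current circulation $f$ is not optimal, cancels a residual cycle of mean cost at most $-\theta\epsilon(f)$. Then its travel is at most $2\Phi/\theta$.*

**Proof.** Fix a power of two $\epsilon$ and consider the steps that start with $\epsilon/2<\epsilon(f)\le\epsilon$. They need not be consecutive. Before the first of them the gap is at most $\gamma(\epsilon)$, and the gap never grows. Each of them lowers the gap by at least $\theta\epsilon/2$ per unit of travel. So together they travel at most $2\gamma(\epsilon)/(\theta\epsilon)$. ◀

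With $\theta=1$, the cycles canceled by minimum-mean cycle canceling on a UMCF instance have total length $O(m^{3/2}\log^2n)$.

### 4.2 Lazy Cost Scaling

Assume that the costs are integers. Let `refine` be any procedure that turns a $\delta$-optimal circulation and its potentials into a $\delta/2$-optimal circulation and its potentials. Either framework of [8] provides one. Such a procedure is free to make changes that gain nothing, so Algorithm 1 charges a toll for each change.

**Algorithm 1** Lazy cost scaling.

```
ε ← 2^⌈log C⌉,  f ← 0,  p ← 0
while 5ε ≥ 1/n do
    ε ← ε/2
    ∀e ∉ f : c'(e) ← ε⌊c(e)/ε⌋ + 3ε
    ∀e ∈ f : c'(e) ← ε⌊c(e)/ε⌋ − 3ε
    for δ = 8ε, 4ε, 2ε do (f, p) ← REFINE(c', δ, f, p)
    output f
end while
```

The algorithm calls `refine` $O(\log(nC))$ times, so it keeps the time bound of the framework it uses. We measure the travel of its outputs, not the work inside `refine`.

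▶ **Lemma 7.** *The output of Algorithm 1 in scale $\epsilon$ is $5\epsilon$-optimal, and its last output is optimal. The outputs have travel at most $16\Phi$.*

**Proof.** Let $f$ and $f'$ be the circulations before and after scale $\epsilon$. By induction, $f$ is $10\epsilon$-optimal for $c$ with potentials $p$. On every arc of $G_f$, the cost $c'$ exceeds $c$ by between $2\epsilon$ and $4\epsilon$. So $f$ is $8\epsilon$-optimal for $c'$. Then $f'$ is $\epsilon$-optimal for $c'$, and therefore $5\epsilon$-optimal for $c$ with the same potentials. In the last scale $5\epsilon<1/n$.

Let $d=\|f-f'\|$. Applying (1) to $f'$ and $c'$ gives

$$\epsilon d\ge c'(f')-c'(f)\ge c(f')-c(f)+2\epsilon d.$$

Hence $d\le(c(f)-c(f'))/\epsilon\le\gamma(16\epsilon)/\epsilon$. Summing over the scales gives at most $16\Phi$. ◀

## 5 Special Cases and Generalizations

We adapt the analysis to simple graphs, to unit vertex capacities and bipartite matching, and to integer capacities. In the first two cases only the weights change.

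### 5.1 Simple Graphs

We show that $\Phi=O(nm^{3/4}\log n)$ for simple graphs, which improves on Theorem 5 when $m>n^{4/3}$. If $G$ is simple, then at most two arcs of $G^*$ join any two vertices. So the bound follows from Lemma 4 and the next lemma.

▶ **Lemma 8.** *If at most two arcs join any two vertices, then $T(L)=O(n^4/L^4)$ and $\sum_i\ell_i=O(nm^{3/4})$.*

**Proof.** For $L<10$ use $T(L)\le m\le n^2$. Otherwise let $J=\lfloor(L-2)/4\rfloor\ge L/8$, and give every vertex the weight $q=9n/J^2$. We show that these weights have reach $2J$.

In a derived graph $D$, let $X_j$ be the set of vertices within distance $j$ from $v$, and let $n_j$ be the number at distance exactly $j$. Then

$$g_D(X_j)\le2n_jn_{j+1}\le(n_j+n_{j+1})^2/2.$$

Suppose that $g_D(X_j)>q|X_j|$ for all $j<2J$, and put $x_i=|X_{2i}|$. The case $j=0$ gives $x_1>q/2$, and the case $j=2i+1$ gives $x_{i+1}>x_i+\sqrt{2qx_i}$. By induction $x_i\ge qi^2/8$ for $1\le i\le J$. Thus $x_J>n$, a contradiction.

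By (2), $T(L)\le(qn)^2=O(n^4/L^4)$. To sum, use $T(L)\le m$ up to $L=n/m^{1/4}$ and the new bound beyond it. ◀

### 5.2 Unit Vertex Capacities and Bipartite Matching

A vertex is a *unit vertex* if its in-degree or its out-degree is at most one. We call $G$ *$r$-narrow* if it has a set $U$ of $r\ge1$ unit vertices such that $G-U$, ignoring directions, has no simple path on four vertices. Residual graphs inherit this property.

A graph has *unit vertex capacities* if all its vertices are unit vertices, and then it is $n$-narrow. The standard network for weighted bipartite matching and assignment [8, Section 5] has an arc from $s$ to each vertex of one side $V_1$, arcs from $V_1$ to the other side $V_2$, an arc from each vertex of $V_2$ to $t$, and parallel arcs from $t$ to $s$. Removing either side leaves a star. So this network is $r$-narrow for $r=\min(|V_1|,|V_2|)$.

By Lemma 4 and the next lemma, an $r$-narrow instance has $\Phi=O((m+r\sqrt m)\log^2n)$. For simple graphs with unit vertex capacities this is $O(n\sqrt m\log^2n)$.

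▶ **Lemma 9.** *If $G$ is $r$-narrow, then $\sum_i\ell_i=O((m+r\sqrt m)\log(2r))$.*

**Proof.** The values $L<30\log(2r)$ contribute $O(m\log(2r))$ to $\sum_LT(L)$. For larger $L$ let $q=30\log(2r)/L\le1$ and $J=\lceil L/30\rceil$. Give weight $q$ to the vertices of $U$ and weight zero to the others. We show that these weights have reach $R=4J+6$. Since $2R+2\le L$, the lemma then follows from (2) and (3).

In a derived graph $D$, let $X_j$ be the set of vertices reachable from $v$ by a path with at most $j$ vertices of $U$. Such a path can be taken simple, and then it has at most $4j+3$ vertices. Let $x_j=|X_j\cap U|$. If $x_1=0$, then no arc leaves $X_1$ and we take $X=X_1$. Otherwise, since $(1+q)^J\ge2r$, some $j$ with $1\le j\le J$ has $x_{j+1}-x_j\le qx_j$.

Every arc leaving $X_j$ enters $Y=(X_{j+1}\setminus X_j)\cap U$. Let $X$ consist of $X_j$ and the vertices of $Y$ of out-degree at most one. The other vertices of $Y$ have in-degree at most one. So each vertex of $Y$ accounts for at most one arc leaving $X$, and $g_D(X)\le|Y|\le qx_j\le w(X)$. Finally, $X\subseteq X_{J+1}$ lies within distance $4J+6$ from $v$. ◀

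### 5.3 Integer Capacities

With capacities, the squares in Lemma 2 let us delete many parallel arcs in one step.

▶ **Theorem 10.** *An MCF instance with real costs and positive integer capacities of sum $M$ has $\Phi=O(M\sqrt m\log^3n)$. The same bound holds for the travel of minimum-mean cycle canceling.*

**Proof.** Replace each arc by parallel unit arcs. This does not change $\gamma$. The $M$ arcs of $G^*$ fall into at most $2m$ groups of parallel arcs of equal reduced cost. In Lemma 4 we choose an order in which each group is consecutive.

Fix $L$ and let $W=18M\log(3n)/L$. We claim that $T(L)\le\sqrt{2m}\,W$. This is trivial for $L<6\log(3n)$. Otherwise take the weights from the proof of Lemma 3, which have total $W$. In each group that has a deletion with $\ell_i\ge L$, let $\delta$ be the number of its arcs present just before the first such deletion. View the group as a single arc, and the removal of these $\delta$ unit arcs as a single step. This step is critical by Lemma 1. Lemma 2 gives $\sum\delta^2\le W^2$, so $T(L)\le\sum\delta\le\sqrt{2m}\,W$.

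Summing over $L\le n$ gives $\sum_i\ell_i=O(M\sqrt m\log^2n)$, and Lemma 4 bounds $\Phi$. The proof of Lemma 6 does not use unit capacities. ◀

## 6 Lower Bounds

We first bound travel from below, and then show that the gap can be large in many scales.

### 6.1 Travel

A *crossbar* of order $h$ has vertices $s$ and $t$, a *left path* from $s$ to each of $a_1,\dots,a_h$, and a *right path* from each of $b_1,\dots,b_h$ to $t$. The paths meet only at $s$ and $t$. There is a *cross arc* $(a_i,b_j)$ for all $i$ and $j$, and one *return arc* $(t,s)$. Path arcs have cost zero.

This graph is simple and has unit vertex capacities. Its nonzero circulations are the cycles $\Gamma_{ij}$, one through each cross arc. Any two of its circulations differ by a single residual cycle.

An *online scaling algorithm* is a deterministic algorithm with the following property, for some constant $\kappa\ge1$. For each power of two $\epsilon$ with $1\le\epsilon<C$, in decreasing order, it outputs a $\kappa\epsilon$-optimal circulation. This circulation depends only on the graph, on $C$, and on the costs rounded down to multiples of $\epsilon$. Algorithm 1 with a deterministic `refine` is an example.

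▶ **Lemma 11.** *Let $n\le m\le n^2$. Every online scaling algorithm has travel $\Omega(n\sqrt m)$ on some simple instance with unit vertex capacities, $O(n)$ vertices and $O(m)$ arcs. Some such instance has $\Phi=\Omega(n\sqrt m)$.*

**Proof.** Take a crossbar of order $h=\lceil\sqrt m\rceil$ whose paths have length $L=\lceil n/h\rceil$. Let $m'$ be its number of arcs, let $N=h^2$, and let $B>2\kappa m'+1$ be a power of two. The return arc costs $-B^N$. We assign the costs $B^{N-1},\dots,B,1$ to the cross arcs in $N$ stages.

In stage $j$ consider the scale $\epsilon=2B^{N-j}$. All costs not yet assigned round to zero, so the output $f_j$ of this scale is already determined. By (1) its gap is at most $\kappa m'\epsilon<(B-1)B^{N-j}$. The zero circulation and the cycles through cross arcs with assigned costs have gap at least $B^{N-j+1}-1$. So $f_j$ uses a cross arc that has no cost yet, and we give that arc the cost $B^{N-j}$.

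The cycles $f_1,\dots,f_N$ are distinct, so the travel is at least $2L(N-1)=\Omega(n\sqrt m)$. The claim about $\Phi$ follows by applying this to Algorithm 1 and using Lemma 7. ◀

▶ **Lemma 12.** *There are UMCF instances with $m$ arcs, for arbitrarily large $m$, on which minimum-mean cycle canceling from the zero circulation has travel $\Omega(m^{3/2})$.*

**Proof.** Take a crossbar whose $i$-th left path has length $2h+i$ and whose $j$-th right path has length $h+j$. Then $m=\Theta(h^2)$. Start at the zero circulation and repeatedly move to the nearest unvisited circulation. This choice is always unique. The first move is to $\Gamma_{11}$. From $\Gamma_{ij}$ we move to the unvisited $\Gamma_{ij'}$ with least $j'$ if there is one, and otherwise to the unvisited $\Gamma_{i'j}$ with least $i'$.

Let $N=h^2$ and $B=m+2$. The return arc costs $-B^N$, and the cross arc reached in move $\tau$ costs $B^{N-\tau}$. After $\tau$ moves, the negative residual cycles are those leading to unvisited circulations. Each of them gains between $(1-1/B)B^{N-\tau}$ and $B^{N-\tau}$. Their lengths are integers of size at most $m$, so the shortest one has strictly the least mean cost. Hence the algorithm makes exactly our $h^2$ moves, each of length at least $2h$. ◀

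### 6.2 Many Hard Scales

By Theorem 5, at most $m^{1/2+o(1)}$ scales can have $\gamma(\epsilon)\ge m^{1-o(1)}\epsilon$. To match this we use a theorem of Alon, Moitra and Sudakov [1]. For arbitrarily large $h$, there is a graph on $h$ vertices with $(1-o(1))\binom h2$ edges whose edge set is a disjoint union of induced matchings $M_1,\dots,M_\sigma$, each of the same size $k=h^{1-o(1)}$. Since $k\le h/2$, we have $\sigma=\Omega(h)$.

▶ **Lemma 13.** *For these $h$ and every $K$ with $1\le K\le\sigma$, there is a simple UMCF instance with $m=\Theta(h^2)$ and $C=h2^K$ such that $\gamma(2^\tau)\ge m^{1-o(1)}2^\tau$ for $\tau=1,\dots,K$.*

**Proof.** Take a crossbar of order $h$ with paths of length $h$. Remove the return arc and identify $s$ with $t$. Keep the cross arc $(a_i,b_j)$ only if $i<j$ and $\{i,j\}\in M_\tau$ for some $\tau\le K$, and then give it the cost $h2^\tau$. The zero circulation is optimal. The circulation $f_\tau$ that uses exactly the cross arcs of $M_\tau$ has gap $kh2^\tau$.

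The only negative residual arcs of $f_\tau$ are the reversals of these cross arcs. After such an arc, a residual cycle either follows a left path backwards or takes another cross arc. In the second case it reaches a vertex $b_j$ that $f_\tau$ does not use, because $M_\tau$ is induced, and so it must follow a right path. Thus each negative arc is followed by at least $h$ nonnegative arcs, and $f_\tau$ is $2^\tau$-optimal. ◀

### 6.3 Dense Simple Graphs

A crossbar needs a private long path for each $a_i$ and $b_j$, which uses too many vertices to match Lemma 8. We let these vertices share logarithmically many thick paths instead.

▶ **Lemma 14.** *For $n\le m\le n^2$ there is a simple UMCF instance with $O(n)$ vertices, $O(m)$ arcs and $\Phi=\Omega(\min(m^{3/2},nm^{3/4})/\log n)$.*

**Proof.** Let $k=\lceil m^{1/4}\rceil$, $N=k^2$, $h=2\lceil\log N\rceil$ and $L=\lceil\min(n/k,N)/h\rceil$. Choose sets $I_1,\dots,I_N\subseteq\{1,\dots,h\}$, none of which contains another. For example, let $I_i$ encode the bits of $i-1$ followed by their complements.

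A *bundle* has $L$ layers of $k$ vertices, with all arcs from each layer to the next. It splits into $N$ arc-disjoint *lanes* from the first layer to the last, one for each ordered pair of positions in a layer. The lane of a pair alternates between its two positions.

The graph has $h$ left bundles, $h$ right bundles, a vertex $o$, and vertices $a_i,a'_i,b_i,b'_i$ for $1\le i\le N$. Arcs inside bundles cost zero. We add the following arcs.

- For each $i$ and each $z\in I_i$, zero-cost arcs join $a_i$ to the start of lane $i$ of left bundle $z$, and the end of that lane to $a'_i$. In the same way, lane $i$ of right bundle $z$ leads from $b'_i$ to $b_i$.
- The arcs $(a'_i,o)$ and $(o,b'_i)$ cost zero.
- The *forced arcs* $(o,a_i)$ and $(b_i,o)$ cost $-L2^{N^2}$.
- The $N^2$ cross arcs $(a_i,b_j)$ have the distinct costs $L2^\tau$, for $\tau=1,\dots,N^2$.

There are $O(N+hLk)=O(n)$ vertices and $O(N^2+hLN)=O(m)$ arcs.

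Fix a cross arc $(a_i,b_j)$, of cost $L2^\tau$. Let $f$ saturate this arc and all forced arcs. For each $x\ne i$, it routes the unit at $a_x$ to $o$ through lane $x$ of a left bundle in $I_x\setminus I_i$. For each $y\ne j$, it routes a unit from $o$ to $b_y$ through lane $y$ of a right bundle in $I_y\setminus I_j$. The forced arcs can also be saturated using lanes alone, so $f$ has gap at least $L2^\tau$.

Consider a simple negative cycle of $G_f$. It contains $(b_j,a_i)$, which is the only negative residual arc, and it contains no reversed forced arc. We claim that it visits all $L$ layers of some bundle.

Suppose not. Then it avoids $o$. It also avoids the bundles adjacent to $a_i$ or $b_j$, since they carry no flow and can only be crossed from end to end. So it leaves $a_i$ by a cross arc and enters $b_j$ by a cross arc. These arcs differ, because $(a_i,b_j)$ is saturated. The cycle therefore passes twice from the left half of the graph to the right half, although $(b_j,a_i)$ is its only way back. This is a contradiction.

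Hence every negative cycle has mean cost at least $-2^\tau$, and $\gamma(2^\tau)/2^\tau\ge L$. Summing over the cross arcs gives $\Phi\ge N^2L$. ◀

Lemma 14 concerns gaps rather than travel. For online scaling algorithms on simple graphs, our bounds on the best possible travel are $n\sqrt m$ from below and $\min(m^{3/2},nm^{3/4})$ from above, ignoring logarithmic factors. They agree when $m=O(n)$, and we leave the denser cases open.
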